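# Limits on Learning a Rotation Symmetry Group from Pixels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformation learnable equivariant convolution (TL-Conv) adapts a network to a dataset by learning a linear conjugate of the rotation group of order $t$. Its equivariance error bound contains the distance between the learned and the true transformation. We ask how small any learner can make this distance for stationary images that are point sampled with mesh size $h$. Without a quantitative smoothness bound, pixels say almost nothing: if $t$ is a power of two, all but countably many of the groups fit every bounded, stationary, half-turn invariant pixel distribution arbitrarily well on any finite window. We then consider images with contrast bounded below, bounded moments, and $s>1/2$ derivatives bounded in mean square. We construct two Gaussian datasets with different groups and identical pixel distributions, and we bound how far apart such groups can be. For $t\in\{3,4,6\}$, one Diophantine function of the group governs both bounds, and the minimax error from $N$ images has order $N^{-1/2}+h^{2s}$. For $t\in\{3,4,6,8\}$ and almost every group, the error that remains with unlimited data is $h^{2s+1}$ up to logarithms. For the strict p4 and p8 groups on fine meshes, it is zero.

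## I. Introduction

Rotation symmetry is a useful prior in image-to-image translation and image restoration, and group equivariant convolutions [2] build it into a network. An oblique camera distorts this symmetry. Tan et al. [1] therefore replace the rotation group by a conjugate $S_w$ with learnable parameters $w$. For a dataset with true parameters $\hat w$, their Theorems 3 and 4 bound the equivariance error by

$$\tilde C\,\|w-\hat w\|+Ch^2. \tag{1}$$

They note that nothing guarantees that training finds $\hat w$.

There is an obstacle that precedes optimization. The symmetry belongs to the continuous images, whereas the learner receives pixels. A quarter turn permutes the pixels, so its effect can be observed directly. A typical conjugate of a quarter turn sends no nonzero pixel displacement to another one. It is thus unclear whether even infinitely many images determine the group.

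We show that they typically do not, and we measure the error that remains. Our contributions are as follows.

1) We characterize the groups that fit all stationary, half-turn invariant pixel data when smoothness is assumed without a bound. Such groups exist exactly when $t$ is a power of two, and then all but countably many groups qualify (Theorem 1).

2) Under mean-square smoothness bounds, we construct two Gaussian datasets with different groups whose pixels have exactly the same distribution (Theorem 2). The resulting lower bound applies to every architecture and training method.

3) We prove a converse under the same smoothness and contrast assumptions, and we deduce optimal rates (Theorems 3–5). With two derivatives, as in [1], and small $h$, the error that survives unlimited data is as follows.

| True group | Remaining error |
|---|---|
| Strict p4 or p8 | $0$ |
| Almost every group, $t\in\{3,4,6,8\}$ | $h^5$, up to logarithms |
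| Worst group, $t\in\{3,4,6\}$ | $h^4$, up to constants |

The experiments of [1] use $t=4$ and $t=8$.

Sec. II reviews earlier work. Sec. III sets up the model and treats unbounded smoothness. Sec. IV gives the quantitative results, and Sec. V concludes. All proofs are in the appendix.

## II. Related Work

### A. Equivariant CNNs and Learnable Groups

After G-CNN [2], discretization errors were bounded for fixed groups in [3], [4], [5]. Invariances can also be learned during training [6], and TL-Conv [1] learns a conjugate of a finite group. A sequel [7] relates data symmetry to network equivariance in image restoration. We know of no earlier result that quantifies how well pixels determine such a group.

### B. Anisotropy Estimation and Aliasing

In spatial statistics, a linear distortion of an isotropic field is called geometric anisotropy. It can be estimated consistently on refining grids in Matérn-type models [8]. Other estimators use gradient covariances [9] or excursion sets [10]. We assume only a finite symmetry group and no covariance model, and we study what is identifiable at a fixed mesh.

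Several of our ingredients have precedents. Isotropy tests compare covariances at grid displacements of equal length [11], [12]. Our upper bound extends this idea to nearly coinciding points of two lattices, which also appear in quasicrystal constructions [13]. Aliasing is a classical obstacle to identifying continuous-time models [14]. Rates consisting of a sampling term plus a grid term are familiar from functional data analysis [15]. The new elements here are the exact construction under a symmetry constraint and the dependence of the rate on the arithmetic of the group.

## III. Symmetry of Pixel Datasets

### A. Preliminaries

**Learnable Group:** Fix $t\ge3$, and let $A$ be the rotation by $\theta=2\pi/t$. As in [1], $w=(\alpha,s_x,s_y)$, and $D_w$ is the rotation by $\alpha$ times $\operatorname{diag}(s_x,s_y)$. The group $S_w$ is generated by $g_w=D_wAD_w^{-1}$. We use the parameter range of [1]:

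$$\mathcal G=\{g_w:\ \alpha\in\mathbb R,\ s_x,s_y\in[1/2,3/2]\}.$$

This is a compact connected piece of a surface, and "almost every" refers to its area. Different $w$ can give the same group, so we measure errors by the operator norm $\|g-g'\|$. Since $w\mapsto g_w$ is Lipschitz on this range, our lower bounds also apply to $\|w-\hat w\|$ in (1).

**Symmetric Dataset:** A *dataset* is the law $P$ of a random continuous image $r:\mathbb R^2\to\mathbb R$ that is stationary, meaning invariant in law under translations. It is *$g$-symmetric* if $r\circ g$ also has law $P$. The learner observes $r$ on

$$\Omega_h=\{x\in h\mathbb Z^2:\ |x|\le1\}.$$

**Smoothness and Contrast:** For $f(x)=\int e^{i\xi\cdot x}d\mu(\xi)$, define the submultiplicative norms

$$\|f\|_{(\sigma)}=\int(1+|\xi|)^\sigma\,d|\mu|(\xi),\qquad\sigma\ge0.$$

We write $\hat f$ for the density of $\mu$ when it exists. Fix $s>1/2$ and $\kappa>0$. Let $\mathcal P_s(g)$ consist of the $g$-symmetric datasets whose second moment function $K(x)=\mathbb E\,r(0)r(x)$ satisfies

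$$\|K\|_{(2s)}\le1,\qquad\max_{|x|\le1}\big(K(0)-K(x)\big)\ge\kappa, \tag{2}$$

and for which

$$\mathbb E\,r(0)^{12}\le1,\qquad\mathbb E\,(r(x)-r(0))^{12}\le|x|^6. \tag{3}$$

Condition (2) bounds $s$ derivatives in mean square and excludes nearly constant images. Condition (3) is needed only for the finite-sample upper bound. After a rescaling of intensities, the pointwise derivative bounds of [1] imply (3) and the first part of (2) with $s=2$.

**Conventions:** The lower bounds assume $\kappa\le\kappa_0(s,t)$. Positive constants $c,C,h_0$ depend only on $s,t,\kappa$, unless a subscript indicates more. Sec. IV assumes $h\le h_0$. We write $\asymp$ for equality up to such constants, and $\langle v\rangle$ for the distance from $v$ to the nearest integer point.

### B. Datasets without a Smoothness Bound

We first explain why a bound such as (2) is needed. The mesh plays no role here, so take $h=1$.

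Consider laws $\nu$ on $[-1,1]^{\mathbb Z^2}$ that are stationary and invariant under $n\mapsto-n$. Call $g$ *universal* if, for every such $\nu$, every finite $\Omega\subset\mathbb Z^2$ and every $\varepsilon>0$, some $g$-symmetric dataset of $C^\infty$ images has a law on $\Omega$ within total variation $\varepsilon$ of $\nu|_\Omega$.

Let $\zeta=e^{i\theta}$, and define $\tau=\tau(g)\in\mathbb C$ by $(1,\tau)g=\zeta(1,\tau)$. This number determines $g$.

**Theorem 1.** *A generator $g\in\mathcal G$ is universal if and only if $t$ is a power of two and $\tau(g)\notin\mathbb Q(\zeta)$.*

For $t=4$ and $t=8$, the same pixel data are therefore compatible, to any accuracy, with all but countably many groups. The strict rotation group has $\tau=\pm i$ and is one of the exceptions.

## IV. Limits of Transformation Learning

### A. Motivation: From Symmetry to Coincidence

Define the *ambiguity*

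$$\operatorname{Amb}_h(g)=\sup\|g-g'\|,$$

where $g'\in\mathcal G$ ranges over the generators for which some $P\in\mathcal P_s(g)$ and $P'\in\mathcal P_s(g')$ have the same law on $\Omega_h$. No number of images separates such a pair.

Symmetry gives $K(gx)=K(x)$. Pixels can check this identity accurately when both $x$ and $gx$ are close to the grid. This suggests two quantities:

$$d_g(T)=\min_{0<|n|\le T}\frac{\langle gn\rangle}{|n|},\qquad
\Sigma_g(T)^2=\sum_{0<|n|\le T}\ \prod_{k=1}^{\ell-1}\langle g^kn\rangle^{-2}.$$

Here $n\in\mathbb Z^2$, and $\ell$ is the least positive integer with $g^\ell=\pm I$. Put

$$\rho_h(g)=\begin{cases}h^{2s-1}d_g(1/h),&t\in\{3,4,6\},\\ h^{2s}/\Sigma_g(1/h),&\text{otherwise},\end{cases} \tag{4}$$

with $1/\infty=0$. In both cases $\rho_h(g)\le2h^{2s}$.

### B. Tool: Symmetric Interpolation

Write $g=DAD^{-1}$ with $\det D=1$, and let $\mathcal E=\{x:|D^{-1}x|\le1/6\}$. This ellipse is $g$-invariant, and $3\mathcal E$ lies in the open unit disc. The following lemma imitates a small distortion, on the grid, by a symmetric correction.

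**Lemma 1.** *Assume $\rho_h(g)>0$. Let $B$ be real, even and supported in $\mathcal E$, with $\|B\|_{(2s)}<\infty$. Let $L$ be a matrix with $\|L-I\|\le\delta\le1/6$. There is a real, even, $g$-invariant function $\Delta$, supported in $3\mathcal E$, such that $\Delta=B\circ L-B$ on $h\mathbb Z^2$ and*

$$\|\Delta\|_{(\sigma)}\le C_\sigma h^{2s-\sigma}\frac{\delta}{\rho_h(g)}\|B\|_{(2s)}\qquad\text{for all }\sigma\ge0. \tag{5}$$

### C. Method: Two Datasets with the Same Pixels

If $B$ is a covariance, $B+\Delta$ need not be one. We restore positivity by adding a further covariance to both datasets. That addition needs a smaller correction of its own, and the process converges.

**Theorem 2.** *Let $t\ge3$, $s>1/2$, and $g,g'\in\mathcal G$ with $\|g-g'\|\le c\rho_h(g)$. There are centered Gaussian datasets $P\in\mathcal P_s(g)$ and $P'\in\mathcal P_s(g')$ with the same law on the entire grid $h\mathbb Z^2$. Their covariances are $C^\infty$ and supported in the unit disc.*

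The images in Theorem 2 are thus smooth and have a finite range of dependence. Neither larger images nor higher-order statistics distinguish the two datasets.

### D. Theory: Learning Error Analysis

**Error with Unlimited Data:** Conversely, second moments already locate the group.

**Theorem 3.** *Let $t\ge3$, $s>1/2$ and $g,g'\in\mathcal G$. Let $K,K'$ belong to datasets in $\mathcal P_s(g),\mathcal P_s(g')$ respectively. Then*

$$\|g-g'\|\le C\Big(\max_{\Omega_h}|K-K'|+b\Big)$$

*for each of the following choices:*

- *(a) $b=h^{2s}$;*
- *(b) $b=h^{2s-1}d_u(c/h)$, where $u$ is any power of $g$ of order $3$, $4$ or $6$;*
- *(c) $b=C_gh^{2s+1}\log^3(1/h)$, for almost every $g$.*

**Theorem 4.** *Let $s>1/2$.*

*(i) If $t\in\{3,4,6\}$, then every $g\in\mathcal G$ satisfies*

$$c\,h^{2s-1}d_g(1/h)\le\operatorname{Amb}_h(g)\le C\,h^{2s-1}d_g(c/h).$$

*Moreover, $\sup_g\rho_h(g)\asymp\sup_g\operatorname{Amb}_h(g)\asymp h^{2s}$.*

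*(ii) If $t\in\{3,4,6,8\}$, then almost every $g$ satisfies*

$$c_g\,h^{2s+1}\log^{-7}(1/h)\le\operatorname{Amb}_h(g)\le C_g\,h^{2s+1}\log^3(1/h).$$

*(iii) If $4$ divides $t$, then $\operatorname{Amb}_h(A)=0$.*

The extra factor $h$ in (ii) has a simple interpretation. An image contains about $h^{-2}$ displacements, and a typical $g$ sends the best of them to within about $h$ pixel widths of the grid. For $t=4$, the worst order in (i) occurs at distance about $h$ from the strict group, which is where [1] initializes training.

**Error with Finite Data:** Suppose now that $N$ independent images are observed on $\Omega_h$.

**Theorem 5.** *Let $t\ge3$ and $s>1/2$. There is an estimator $\tilde g$ such that, for every $g\in\mathcal G$, every $P\in\mathcal P_s(g)$ and every applicable $b$ in Theorem 3,*

$$\mathbb E_P\|\tilde g-g\|\le C(N^{-1/2}+b).$$

*Conversely, fix $g\in\mathcal G$ and put $\varepsilon=N^{-1/2}+\rho_h(g)$. For every estimator $\tilde g$ there are $g'\in\mathcal G$ with $\|g-g'\|\le\varepsilon$ and $P\in\mathcal P_s(g')$ such that $\mathbb E_P\|\tilde g-g'\|\ge c\varepsilon$. In particular, for $t\in\{3,4,6\}$,*

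$$\inf_{\tilde g}\ \sup_{g\in\mathcal G}\ \sup_{P\in\mathcal P_s(g)}\mathbb E_P\|\tilde g-g\|\asymp N^{-1/2}+h^{2s}.$$

For $s=2$ and $t=4$, on the order of $h^{-4}$ images are therefore necessary and sufficient, in the worst case, to learn the generator to the accuracy $h^2$ of the second term in (1).

**Remark.** Stationarity matters here. Take $s=1$ and $t\in\{3,4,6\}$, and regard the two covariances of Theorem 2 as images. Their values, gradients and Hessians are bounded by $1$ pointwise, as [1] requires. They are invariant under $g$ and $g'$ respectively, and they have identical pixels. By Theorem 4(i), we can have $\|g-g'\|\asymp h^2$. So for data that are symmetric only about the image center, no learner can uniformly make the first term of (1) of smaller order than the second.

## V. Conclusion

Making the rotation group learnable typically costs exact identifiability. We have determined the remaining error for the groups of order 3, 4 and 6, and, up to logarithms, for almost every group of order 8.

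Our bounds do not match for other orders, or for the worst group of order 8. The range $s\le1/2$ and sensors that average over pixels are not treated. The lower bounds for stationary data use mean-square derivative bounds, and we have not proved them under uniform pointwise bounds. Finally, our estimator shows what the data permit. Whether gradient training of TL-Conv attains these rates remains open.

## Appendix: Proofs

### A. Geometry of the Generators

Let $g,g'\in\mathcal G$ and $\delta=\|g-g'\|$. Normalize their conjugating matrices to have determinant one, and apply the singular value decomposition to the quotient. Since rotations commute with $A$, we obtain

$$g=DAD^{-1},\qquad g'=DQAQ^{-1}D^{-1},\qquad Q=\operatorname{diag}(e^{a/2},e^{-a/2}),$$

with $\det D=1$, $\|D^{\pm1}\|\le\sqrt3$ and $0\le a\le C$. The matrix $QA^kQ^{-1}-A^k$ is antidiagonal, with entries of modulus $|\sin k\theta|\,|e^{\pm a}-1|$. Direct computation gives the following facts.

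**(G1)** Both singular values of $g-g'$ are $\asymp a$. In particular, $a\asymp\delta$.

**(G2)** The matrix $L=DQ^{-1}D^{-1}$ satisfies $Lg'=gL$ and $\|L-I\|\le C\delta$.

**(G3)** Suppose $\delta>0$ and $g^k\ne\pm I$. Then $H=g'^{-k}g^k$ has determinant one and trace $2+2\sin^2(k\theta)(\cosh a-1)$. Its eigenvalues are therefore $e^{\pm\lambda}$ with $\lambda\asymp\delta$. Since $\|H-I\|\le C\delta$, its two spectral projections have norm at most $C$.

**(G4)** We have $\|g^k\|\le3$. If $g^k\ne\pm I$, then $|\det(v,g^kv)|\ge c|v|^2$ for all $v$.

### B. Proof of Theorem 1

Suppose first that $t$ is a power of two, so that $\ell=t/2$ and $X^\ell+1$ is irreducible over $\mathbb Q$. The map $x\mapsto x_1+\tau x_2$ identifies $\mathbb R^2$ with $\mathbb C$ and $g$ with multiplication by $\zeta$. Hence the vectors $g^je_i$, for $0\le j<\ell$ and $i=1,2$, are rationally independent exactly when $\tau\notin\mathbb Q(\zeta)$.

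**Sufficiency.** Fix a large integer $R$ and a small $\eta>0$. Draw $X\sim\nu$, and let $\tilde X$ be the periodic extension of its restriction to $\{0,\dots,R-1\}^2$. Put

$$f(y)=\sum_n\tilde X_n\,\phi(y-n),$$

where $\phi$ is smooth, supported in $(-\frac12,\frac12)^2$, and equal to $1$ on $[-\frac12+\eta,\frac12-\eta]^2$.

Kronecker's theorem [16] states that, for rationally independent vectors $v_j\in\mathbb R^2$, the points $(\xi\cdot v_j)_j$ with $\xi\in\mathbb R^2$ are dense modulo $R$. Applying it to each row, we find a real matrix $M$ for which every $Mg^je_i$ with $j<\ell$ is as close as we like to $e_i$ modulo $R\mathbb Z^2$. Since $g^\ell=-I$, we may assume that $Mg^jn$ is within $\eta$ of $\pm n$ modulo $R\mathbb Z^2$ for all $j$ and all $n\in\Omega$. The sign depends only on $j$.

Independently of $X$ and of each other, draw $j$ uniformly from $\mathbb Z/t\mathbb Z$ and $U$ uniformly from $[-\frac12,R-\frac12)^2$. The image

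$$r(x)=f(Mg^jx+U)$$

is smooth, stationary and $g$-symmetric. Let $k$ be the integer point nearest to $U$. Then $r(n)=X_{k\pm n}$ for all $n\in\Omega$, unless $U$ is within $2\eta$ of a cell boundary or $k\pm\Omega$ leaves the block. These events have total probability below $\varepsilon$ for suitable $R$ and $\eta$. Since $(X_{k\pm n})_n$ has law $\nu$, the generator $g$ is universal.

**Necessity.** We first find a relation

$$\sum_{j=0}^{q-1}g^{k_j}n_j=0,\qquad q\le t,\quad n_j\in\mathbb Z^2,\quad\text{with every signed sum }\sum_j\pm n_j\ne0. \tag{6}$$

If an odd prime $q$ divides $t$, take $k_j=jt/q$ and $n_j=e_1$.

Otherwise $t$ is a power of two, and we assume $\tau\in\mathbb Q(\zeta)$. The rational vector space $\mathcal R$ of tuples $\mathbf n=(n_0,\dots,n_{\ell-1})$ with $\sum g^jn_j=0$ is then nonzero. It is invariant under $S\mathbf n=(n_1,\dots,n_{\ell-1},-n_0)$, and $S^\ell=-I$.

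A fixed signed sum is the zeroth component of $p(S)\mathbf n$ for a nonzero rational polynomial $p$ of degree below $\ell$. If this sum vanished on $\mathcal R$, shift invariance would give $p(S)\mathcal R=0$. That is impossible, because $p$ is coprime to $X^\ell+1$. Finitely many proper subspaces cannot cover $\mathcal R$, so clearing denominators gives (6).

Choose $\xi$ with $\xi\cdot n\notin2\pi\mathbb Z$ for all nonzero $n\in\mathbb Z^2$. Let $\nu$ be the law of $\cos(\xi\cdot n+\phi)$ with uniform phase $\phi$, and let $\Omega=\{0,n_0,\dots,n_{q-1}\}$. Suppose a $g$-symmetric dataset matches $\nu|_\Omega$ within $\varepsilon$.

Relation (6) describes a closed polygon starting at $0$. The values of $r$ at the ends of its $j$th edge have the law of $(r(0),r(n_j))$. With probability at least $1-q\varepsilon$, each of these pairs has the form $(\cos\phi_j,\cos(\phi_j+\xi\cdot n_j))$. Going around the polygon then gives

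$$r(0)=\cos\phi_0=\cos\Big(\phi_0+\xi\cdot\sum_j\pm n_j\Big)$$

for some signs. This confines $r(0)$ to a fixed finite set, an event of probability at most $\varepsilon$. Thus $\varepsilon\ge1/(t+1)$, and $g$ is not universal. ∎

### C. Proof of Lemma 1

The function $f=B\circ L-B$ is even, vanishes at $0$, and is supported in $2\mathcal E$. It satisfies $|f|\le C\delta\|B\|_{(2s)}$.

Fix a smooth radial function $\chi\ge0$, supported in $\{\frac12\le|x|\le2\}$, with $\sum_{j\ge0}\chi(2^jx)=1$ for $0<|x|\le1$. Given an odd vector field $V_0$, smooth away from $0$ and homogeneous of degree $-1$, define

$$V=\sum_{i\ge3}V^{(i)},\qquad V^{(i)}(v)=\sum_{m\in\mathbb Z^2}2^i(\chi V_0)\big(2^i(v-m)\big).$$

Then $V$ is odd and periodic, $|V(v)|\le C/\langle v\rangle$, and $V=V_0$ for $0<|v|\le1/8$. By scaling and the rapid decay of $\widehat{\chi V_0}$, the Fourier coefficients of $V^{(i)}$ have absolute sum at most $C2^i$.

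**Step 1: Cardinal functions.** Let $\psi$ be smooth, even and supported in $\{|y|\le1/24\}$, with $\psi(0)=1$. For $0<|n|\le1/h$ we construct $\psi_n$ with $\psi_n(0)=1$ and

$$\psi_n(y)=0\quad\text{whenever }g^k(n+y)\in\mathbb Z^2\text{ for some }1\le k<\ell. \tag{7}$$

For $t\notin\{3,4,6\}$, take $V_0(v)=v/|v|^2$ and

$$\psi_n(y)=\psi(y)\prod_{k=1}^{\ell-1}\big(1+g^ky\cdot V(g^kn)\big).$$

Suppose $\psi(y)\ne0$ and $g^k(n+y)\in\mathbb Z^2$. Then $g^kn\equiv-g^ky$ modulo $\mathbb Z^2$. The latter vector has length at most $1/8$, and it is nonzero because $\rho_h(g)>0$. So the $k$th factor vanishes.

For $t\in\{3,4,6\}$, a single factor suffices. Put $\epsilon=-1$ if $t=3$, and $\epsilon=1$ otherwise. Define $V_0(v)$ by

$$V_0(v)\cdot g^{-1}v=1,\qquad V_0(v)\cdot\epsilon g^{-2}v=1.$$

By (G4), this system is uniformly nonsingular on the unit circle. Set

$$\psi_n(y)=\psi(y)\big(1+y\cdot V(gn)\big).$$

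For $k=1$, we have $gn\equiv v:=-gy$, and the first equation gives (7). The case $k=2$ occurs only for $t=3,6$, where $g^2=\epsilon g-I$. Then $gn\equiv v:=-\epsilon g^2y$, and the second equation gives (7).

**Step 2: Symmetrization.** Define

$$\Delta^\circ(x)=\sum_{0<|n|\le1/h}f(hn)\,\psi_n(x/h-n),\qquad\Delta(x)=\sum_{k=0}^{\ell-1}\Delta^\circ(g^{-k}x).$$

The function $\Delta^\circ$ is even, because $\psi_{-n}(-y)=\psi_n(y)$. It equals $f$ on $h\mathbb Z^2$, and by (7) it vanishes on $hg^{-k}\mathbb Z^2$ for $1\le k<\ell$. Hence $\Delta$ is even, $g$-invariant and equal to $f$ on $h\mathbb Z^2$. For small $h$, it is supported in $3\mathcal E$.

**Step 3: Reduction to sequences.** For a sequence $b$, let $\|b\|_*$ be the infimum of the total variations of measures $\mu$ with $b_n=\int e^{in\cdot\xi}d\mu(\xi)$. This norm is submultiplicative. For finitely supported $b$, it equals the mean of $|\sum_nb_ne^{-in\cdot\xi}|$ over a period, so $\|b\|_*\le\|b\|_{\ell^2}$.

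For a smooth compactly supported $\phi$, the transform of $\sum_nb_n\phi(x/h-n)$ is $h^2\hat\phi(h\xi)\sum_nb_ne^{-ihn\cdot\xi}$. Integrating period by period gives

$$\Big\|\sum_nb_n\phi(\cdot/h-n)\Big\|_{(\sigma)}\le C_{\sigma,\phi}\,h^{-\sigma}\|b\|_*.$$

Expanding $\psi_n$ writes $\Delta^\circ$ as a bounded number of such sums. In each, $\phi$ is $\psi$ times a polynomial with bounded degree and coefficients, and $b_n$ is $f(hn)$ times a possibly empty product of components of $V$. For (5), it therefore suffices to prove

$$\|b\|_*\le C\delta\,\|B\|_{(2s)}\,h^{2s}/\rho_h(g). \tag{8}$$

For $t\notin\{3,4,6\}$, this follows from $\|b\|_{\ell^2}\le C\sup|f|\cdot\Sigma_g(1/h)$.

**Step 4: The estimate for $t\in\{3,4,6\}$.** Put $f_j=f\chi(2^j\cdot)$, $\gamma=\min(1,2s-1)$ and $L_z=I+z(L-I)$. Since $B$ is even,

$$f(x)=-\int\!\!\int_0^1\big(\xi\cdot(L-I)x\big)\sin(\xi\cdot L_zx)\,dz\,\hat B(\xi)\,d\xi.$$

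For any vector $\eta$, rescaling gives

$$\|\chi(2^jx)\,x_i\sin(\eta\cdot x)\|_{(0)}\le C2^{-j}\min(1,2^{-j}|\eta|),$$

because the rescaled transform is a difference of two translates of a fixed Schwartz function. Using $\min(1,z)\le z^\gamma$ and $1+\gamma\le2s$, we obtain

$$\|f_j\|_{(0)}\le C\delta\,2^{-j(1+\gamma)}\|B\|_{(2s)}. \tag{9}$$

Let $d=d_g(1/h)\le2h$, so that $h^{2s}/\rho_h(g)=h/d\ge1/2$. Summing (9) proves (8) for $b_n=f(hn)$.

Now let $b_n$ be a component of $f(hn)V(gn)$. If $f_j(hn)\ne0$, then $2^{-j-1}/h\le|n|\le1/h$, and so $\langle gn\rangle\ge2^{-j-1}d/h$. At such $n$, only the terms $V^{(i)}$ with $2^i\le2^{j+2}h/d$ contribute. Each component of the sequence $V^{(i)}(gn)$ has $\|\cdot\|_*$-norm at most $C2^i$, by the Fourier series of $V^{(i)}$. Consequently,

$$\|b\|_*\le C\frac hd\sum_{j\ge0}2^j\|f_j\|_{(0)}\le C\frac hd\,\delta\,\|B\|_{(2s)},$$

where the series converges because $\gamma>0$. This is (8). ∎

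### D. Proof of Theorem 2

**Step 1: A positive majorant with small support.** Let $\omega_0$ be smooth, radial, compactly supported and equal to $1$ on the disc of radius $3$. Define $G$ by

$$\hat G(\xi)=\sup_{|\eta|\ge|\xi|-1}|\hat\omega_0(\eta)|.$$

This function decreases rapidly, so $G$ is smooth. Let $\phi$ be the self-convolution of a nonnegative smooth radial bump supported in the disc of radius $1/2$. Then $\hat\phi\ge0$, and we scale $\phi$ so that $\int_{|\xi|\le1}\hat\phi=1$. The function $\beta_0=G\phi$ is smooth, radial and supported in the unit disc, and $\hat\beta_0=\hat G*\hat\phi\ge|\hat\omega_0|$.

Put $\omega(x)=\omega_0(6D^{-1}x)$ and $\beta(x)=\beta_0(6D^{-1}x)$. For $\Delta$ as in Lemma 1, define

$$\Delta^+(x)=\beta(x)\int|\hat\Delta(\xi)|\,e^{i\xi\cdot x}d\xi.$$

This function is real, even, $g$-invariant and supported in $\mathcal E$. Since $\Delta=\omega\Delta$,

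$$\widehat{\Delta^+}=\hat\beta*|\hat\Delta|\ge|\hat\Delta|,\qquad\|\Delta^+\|_{(\sigma)}\le C_\sigma\|\Delta\|_{(\sigma)}. \tag{10}$$

**Step 2: Iteration.** Let $B_0=\varepsilon_0\beta$, with $\varepsilon_0>0$ a small constant. If $g=g'$, take $K=K'=B_0$. Otherwise take $L$ from (G2). Given $B_j$, let $\Delta_j$ be its correction from Lemma 1, and set $B_{j+1}=\Delta_j^+$.

If the constant $c$ in the theorem is small, (5) and (10) give

$$\max\big(\|\Delta_j\|_{(2s)},\ \|B_{j+1}\|_{(2s)}\big)\le\tfrac14\|B_j\|_{(2s)}.$$

By (5) and (10) again, the series

$$K=B_0+\sum_{j\ge0}(B_{j+1}+\Delta_j),\qquad K'=\sum_{j\ge0}B_j\circ L$$

converge in every norm $\|\cdot\|_{(\sigma)}$. Both sums are smooth, real, even and supported in $3\mathcal E$. Their transforms are nonnegative by (10), so both are covariances.

The function $K$ is $g$-invariant, and $K'$ is $g'$-invariant because $Lg'=gL$. On $h\mathbb Z^2$,

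$$K=\sum_{j\ge0}(B_j+\Delta_j)=\sum_{j\ge0}B_j\circ L=K'.$$

The centered Gaussian fields with these covariances thus have the required symmetries and the same law on the grid.

**Step 3: Membership in the classes.** Both covariances have $\|\cdot\|_{(2s)}$-norm at most $C\varepsilon_0$. Hence $\mathbb E\,r(0)^2\le C\varepsilon_0$ and $\mathbb E(r(x)-r(0))^2\le C\varepsilon_0|x|$. For small $\varepsilon_0$, the Gaussian moment formula gives (3), and the first part of (2) holds. Both covariances vanish on the unit circle and are at least $\varepsilon_0\beta_0(0)$ at the origin. This gives the contrast condition when $\kappa_0\le\varepsilon_0\beta_0(0)$. ∎

### E. Proof of Theorem 3

Put $F=K-K'$, $\varepsilon=\max_{\Omega_h}|F|$ and $\delta=\|g-g'\|$. We may assume $\delta>0$.

**Step 1: Values near the grid.** We claim that

$$|F(x)|\le C\big(\varepsilon+h^{2s-1}\operatorname{dist}(x,h\mathbb Z^2)\big)\qquad(|x|\le1/2). \tag{11}$$

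Let $m=\lceil2s\rceil$, and let $\mathcal I$ be tensor-product polynomial interpolation on $\{0,\dots,m\}^2$. For $e_\eta(y)=e^{i\eta\cdot y}$, the error $e_\eta-\mathcal Ie_\eta$ vanishes at $0$. It is unchanged if we first subtract from $e_\eta$ its Taylor polynomial of degree $0$ or $m$. Since $\mathcal I$ is bounded on $C^1([-1,m]^2)$, we get

$$|(e_\eta-\mathcal Ie_\eta)(y)|\le C|y|\min(|\eta|,|\eta|^{m+1})\le C|y|\,|\eta|^{2s}\qquad(|y|\le1).$$

Write $x=x_0+hy$, with $x_0$ the nearest grid point. Take $\eta=h\xi$, and integrate against the spectral measure of $F(x_0+\cdot)$. The interpolation error for $F$ is at most $C|y|h^{2s}$, while the interpolant is at most $C\varepsilon$. This proves (11).

**Step 2: A wrong group is visible on a disc.** Take any $u=g^k\ne\pm I$, and let $H,\lambda$ be as in (G3). The two symmetries give

$$\Phi(x):=K'(Hx)-K'(x)=F(x)-F(ux). \tag{12}$$

The function $\Gamma=K'(0)-K'$ is 1-Lipschitz. Its square root is subadditive, since $2\Gamma(x)$ is the mean square of an increment over $x$. By (2), $\Gamma\ge\kappa$ at some point of the unit disc. Split that point into eigenvectors of $H$. One of them has $\Gamma\ge\kappa/4$, and its length is bounded by (G3). Dividing it by a bounded integer gives an eigenvector $y$ with $|y|\le1/12$ and $\Gamma(y)\ge\kappa_1$, for a constant $\kappa_1>0$.

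Choose a positive integer $q\le C/\lambda$ with $e^{-q\lambda}\le\kappa_1/2$. Along the points $e^{-j\lambda}y$, $0\le j\le q$, the value of $\Gamma$ falls by at least $\kappa_1/2$. Some consecutive pair therefore differs by at least $c\delta$. One point of that pair is the image of the other under $H$. Thus $|\Phi(z)|\ge c\delta$ for some $|z|\le1/12$.

By (2), $\nabla K'$ has bounded Hölder norm of exponent $\gamma=\min(1,2s-1)$. The identity

$$\Phi(x)=\int_0^1\nabla K'\big(x+v(H-I)x\big)\cdot(H-I)x\,dv$$

shows that $\Phi$ has Hölder norm at most $C\delta$ on the unit disc. Hence $|\Phi|\ge c\delta$ on a disc $\mathcal D$ about $z$ of constant radius $r_1\le1/12$. Combining this with (11) and (12), we obtain

$$c\delta\le\varepsilon+h^{2s-1}\big(\operatorname{dist}(x,h\mathbb Z^2)+\operatorname{dist}(ux,h\mathbb Z^2)\big)\qquad(x\in\mathcal D). \tag{13}$$

Both distances are at most $h$, which proves (a).

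**Step 3: Proof of (b).** Let $n$ attain $d=d_u(c/h)$, with $c\le r_1/4$. The lattice $\Lambda=h(\mathbb Zn+\mathbb Z\,un)$ is $u$-invariant, because $u^2=(\operatorname{tr}u)u-I$ and the trace is an integer. Its covering radius is at most $4h|n|\le r_1$, so it meets $\mathcal D$.

By (G4), a point $h(pn+q\,un)$ of $\Lambda$ in the unit disc has $|q|\le C/(h|n|)$. Its distance to $h\mathbb Z^2$ is thus at most $h|q|\langle un\rangle\le Cd$. Applying this to $x\in\Lambda\cap\mathcal D$ and to $ux$ in (13) proves (b).

**Step 4: Proof of (c).** Write $g^k=\cos(k\theta)I+\sin(k\theta)J$, where $J^2=-I$. For a unit vector $e$, the matrix $J$ is recovered smoothly from $y=Je$ through $Jy=-e$. So $g\mapsto Je$ is a chart, and by compactness its Jacobian is bounded below uniformly in $e$ and $g$. For measurable $\Psi\ge0$ and $n\ne0$, it follows that

$$\int_{\mathcal G}\Psi(Jn)\,dg\le\frac C{|n|^2}\int_{|y|\le3|n|}\Psi(y)\,dy. \tag{14}$$

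In particular, $\{g:\langle g^kn\rangle\le\eta\}$ has area at most $C\eta^2$ for $1\le k<\ell$. By the Borel–Cantelli lemma, almost every $g$ satisfies

$$\langle g^kn\rangle\ge\frac{c_g}{|n|\log(2+|n|)}\qquad(n\ne0,\ 1\le k<\ell). \tag{15}$$

Fix such a $g$. For $2\le T\le1/h$, consider the lattice

$$\{(n/T,\ T(gn-m)):\ n,m\in\mathbb Z^2\}\subset\mathbb R^4,$$

which has covolume one. By (15), its shortest nonzero vector has length at least $c_g\log^{-1/2}(1/h)$. Minkowski's second theorem [16] bounds the product of its four successive minima by an absolute constant. Its covering radius is therefore at most $R=C_g\log^{3/2}(1/h)$.

Take $u=g$ in Step 2 and $T=r_1/(hR)$, which is admissible for small $h$. A lattice point within $R$ of $(z/(hT),0)$ gives $hn\in\mathcal D$ and $\langle gn\rangle\le hR^2/r_1$. Inserting $x=hn$ in (13) proves (c). The remaining values of $h$ follow from (a) by enlarging $C_g$. ∎

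### F. Proof of Theorem 4

Theorem 3 gives all the upper bounds on $\operatorname{Amb}_h$. It also gives (iii), since the quarter turn $u$ has $d_u=0$.

Since $\mathcal G$ is connected, each $g$ has a neighbor in $\mathcal G$ at any prescribed small distance. Theorem 2 thus gives $\operatorname{Amb}_h(g)\ge c\rho_h(g)$. It remains to estimate $\rho_h$.

**The worst group.** For $t\in\{3,4,6\}$, the set $\mathcal G$ contains an integer matrix $g_0$. For $t=4$ it is $A$. For $t=3,6$ it is the generator preserving $x_1^2+x_1x_2+x_2^2$, whose ellipses have axis ratio $\sqrt3<3$.

Take $g\in\mathcal G$ with $\|g-g_0\|=h/2$. For $0<|n|\le1/h$, (G1) gives

$$\langle gn\rangle=|(g-g_0)n|\ge ch|n|.$$

Hence $\rho_h(g)\ge ch^{2s}$, which completes (i).

**Almost every group.** For $t\in\{3,4,6\}$, (15) gives $d_g(1/h)\ge c_gh^2/\log(1/h)$, which suffices.

Let $t=8$ and $y=Jn$. Then

$$gn=(y+n)/\sqrt2,\qquad g^2n=y,\qquad g^3n=(y-n)/\sqrt2.$$

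For $U=2,4,8,\dots$, put $\varphi(z)=\max(\langle z\rangle,1/U)^{-1}$ for real $z$, and

$$Z_U=\sum_{U/2\le|n|<U}\ \prod_{k=1}^3\max(\langle g^kn\rangle,1/U)^{-2}.$$

For $v\in\mathbb R^2$ we have $\max(\langle v\rangle,1/U)^{-2}\le\varphi(v_1)\varphi(v_2)$. After this substitution the two coordinates separate in (14). We obtain $\int_{\mathcal G}Z_U\le CU^{-2}Y^2$, where

$$Y=\int_0^1\varphi(z)\sum_{|p|,|m|\le3U}\varphi\Big(\frac{z+m+p}{\sqrt2}\Big)\,\varphi\Big(\frac{z+m-p}{\sqrt2}\Big)\,dz$$

and $p,m$ are integers.

Since $\sqrt2$ is a quadratic irrational, $\langle q/\sqrt2\rangle\ge c/|q|$ for nonzero integers $q$. The points $q/\sqrt2$ with $|q|\le6U$ are therefore $c/U$-separated modulo one. Uniformly in $z$,

$$\sum_{|q|\le6U}\varphi\big((z+q)/\sqrt2\big)\le CU\log U.$$

The map $(m,p)\mapsto(m+p,m-p)$ is injective, and $\int_0^1\varphi\le C\log U$. Thus $Y\le CU^2\log^3U$, and $\int_{\mathcal G}Z_U\le CU^2\log^6U$.

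Markov's inequality and the Borel–Cantelli lemma now give $Z_U\le C_gU^2\log^8U$ for almost every $g$. By (15), removing the three truncations at $1/U$ costs a factor of at most $C_g\log^6U$. Summing over $U$ yields $\Sigma_g(T)\le C_gT\log^7T$ for $T\ge2$. With (4), this proves (ii). ∎

### G. Proof of Theorem 5

**Upper bound.** Put $\tilde K(x)=N^{-1}\sum_{i=1}^Nr_i(0)r_i(x)$ and $Z=\sqrt N(\tilde K-K)$. The Marcinkiewicz–Zygmund inequality, the Cauchy–Schwarz inequality and (3) give

$$\mathbb E|Z(0)|^6\le C,\qquad\mathbb E|Z(x)-Z(y)|^6\le C|x-y|^3.$$

The exponent $3$ exceeds the dimension $2$, so Kolmogorov's chaining bound yields $\mathbb E\sup_{|x|\le1}|Z(x)|\le C$.

Consider all pairs $(g',K'|_{\Omega_h})$ arising from $g'\in\mathcal G$ and datasets in $\mathcal P_s(g')$, and fix a dense sequence of them. Select the first pair that minimizes $\max_{\Omega_h}|K'-\tilde K|$ to within $1/N$, and output its generator. For this pair,

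$$\max_{\Omega_h}|K-K'|\le2N^{-1/2}\sup_{|x|\le1}|Z(x)|+1/N.$$

Theorem 3 gives the claimed risk.

**Lower bound.** We use the two-point method [17]. If two generators are $\delta$ apart and the laws of the data are within total variation $1/2$, then the two risks sum to at least $\delta/2$. Theorem 2 supplies such a pair containing $g$, with $\delta=c\rho_h(g)$.

For the other term, choose $g'$ at distance $\delta=cN^{-1/2}$ from $g$. With $D,Q$ as in Appendix A, consider

$$r(x)=\varepsilon_0\cos(\xi\cdot D^{-1}x+\phi).$$

Here $\phi$ is an independent uniform phase, and $\xi$ has law $\mathcal N(0,I)$ in the first dataset and $\mathcal N(0,Q^{-2})$ in the second. These datasets are stationary, and they are symmetric under $g$ and $g'$ respectively. Their second moment functions are

$$\tfrac12\varepsilon_0^2e^{-|D^{-1}x|^2/2}\qquad\text{and}\qquad\tfrac12\varepsilon_0^2e^{-|Q^{-1}D^{-1}x|^2/2}.$$

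Also, $|r(x)-r(0)|\le C\varepsilon_0(|\xi||x|)^{1/2}$. So (2) and (3) hold for small $\varepsilon_0$ and $\kappa_0$.

The Kullback–Leibler divergence between the two laws of $\xi$ is $\cosh a-1\le C\delta^2$. For small $c$, Pinsker's inequality bounds the total variation between the two $N$-image samples by $1/2$.

Taking the larger of the two values of $\delta$ proves the local lower bound. The minimax rate follows from Theorems 3(a) and 4(i). ∎
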